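\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\mG}{\mathsf G}
\newcommand{\mE}{\mathsf E}
\newcommand{\mO}{\mathsf O}
\newcommand{\mQ}{\mathsf Q}
\newcommand{\mI}{\mathsf I}
\newcommand{\mA}{\mathsf A}
\newcommand{\mC}{\mathsf C}

\title{Three layers of rank two: the minimal depth of\\
deep inverse Rosenblatt transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
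The deep inverse Rosenblatt transport of Cui and Dolgov (Found Comput Math
22:1863--1922, 2022) approximates a probability density by composing triangular
maps, each defined by a squared tensor-train. The purpose of the composition is
to lower the tensor-train ranks. We ask how many layers are needed before the
ranks cease to depend on the target, and show that the answer is three. In every
dimension, three layers of ranks $(2,2,1)$ approximate every density in total
variation, and dominate every continuous density on the cube up to a factor
$1+\epsilon$. For Bayesian networks of bounded in-degree, a variant of the
construction has polynomial size. Two layers do not suffice at any fixed rank,
even in the plane. They are nevertheless much stronger than one. Ranks $(s+1,1)$
give arbitrary accuracy for Gaussians whose covariance has off-diagonal rank $s$.
Moreover, the ranks of two layers can be bounded in terms of the dimension, the
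accuracy and the set of univariate conditional densities of the target, however
irregularly these densities depend on the conditioning variables.
\end{abstract}

\section{Introduction}

One way to sample a high-dimensional probability density $f$ is to find a map
that carries a simple reference measure to an approximation of $f$. If the
approximation is given in the tensor-train (TT) format \cite{oseledets}, its
conditional distribution functions can be computed, and inverting them yields such
a map, the inverse Rosenblatt transport \cite{dafs,rosenblatt}. The cost is
governed by the TT ranks, which can grow exponentially with the dimension even
for Gaussian targets.

Cui and Dolgov \cite{dirt} proposed to trade rank for depth. Their \emph{deep
inverse Rosenblatt transport} (DIRT) composes several inverse Rosenblatt
transports, each built from a squared TT. In one of their experiments, three
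layers with ranks between $4$ and $8$ compete with one layer with ranks between
$8$ and $32$. This raises the question of where the trade ends. Is there a
\emph{fixed} number of layers at which \emph{fixed} ranks suffice for all targets
and all accuracies? If so, what is the smallest such number, and how does it
depend on the dimension? In this work we show that the number is three in every
dimension $d\ge2$, and we examine what can be done with two layers.

\subsection{Outline and contributions}

Section~\ref{sec:background} recalls the construction of DIRT. We call a list of
ranks $(r_0,\ldots,r_L)$, one for each layer, \emph{universal} if the densities
of the corresponding DIRTs are dense in total variation. The univariate bases may
be refined freely, as is usual when ranks are studied.

In Section~\ref{sec:three} we prove that $(2,2,1)$ is universal. Every positive
histogram on an interior box is \emph{exactly} the density of such a DIRT, with a
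number of coefficients proportional to the number of cells
(Theorem~\ref{thm:three}). If the histogram is a Bayesian network of bounded
in-degree, ranks $(2d,2d,1)$ and polynomially many coefficients suffice, whatever
the graph. For continuous targets we obtain the pointwise bound
$f\le(1+\epsilon)\hat f$, which controls both debiasing schemes of \cite{dirt}
(Corollary~\ref{cor:dominate}).

In Section~\ref{sec:two} we turn to two layers. For every $r$ we give a density on
the square whose distance from all two-layer DIRTs of rank $r$ is as close to one
as we please (Theorem~\ref{thm:lower}). For layers without a defensive term, this
completes the classification of universal lists (Corollary~\ref{cor:profiles}). We
then prove two positive results. Gaussians with off-diagonal rank $s$ need only
ranks $(s+1,1)$ and $\mathcal O(ds^2)$ coefficients at any accuracy
(Theorem~\ref{thm:gauss}). If the conditional densities $f(\cdot\,|\,x_{<k})$
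range over a fixed compact set, the ranks of two layers are bounded without any
assumption on the maps $x_{<k}\mapsto f(\cdot\,|\,x_{<k})$
(Theorem~\ref{thm:past}). For autoregressions with additive noise and arbitrary
bounded measurable drifts, the bound is $\mathcal O(d^2/\epsilon^2)$.

Section~\ref{sec:examples} compares one, two and three layers on explicit targets.
All our results concern what DIRT can represent. We do not claim that the
layerwise algorithm of \cite{dirt} finds these representations.

\subsection{Related work}

\begin{itemize}
\item \emph{Ranks of one layer.} Rohrbach et al.\ \cite{rdgs} bound the TT ranks
of Gaussian densities. Their bounds grow with the accuracy and are exponential in
the off-diagonal rank. Polynomial approximation rates for the Rosenblatt transport
itself are proved in \cite{zech}.

\item \emph{Compositions of tensor-trains.} Eigel et al.\ \cite{ctt} prove
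universality for compositions of TT maps, and approximate the Gaussian function by
discretising a low-rank flow. Their layers act on a lifted space, need not be
monotone or triangular, and grow in number with the accuracy. We are not aware of
earlier universality results, or rank lower bounds, for a fixed number of DIRT
layers greater than one.

\item \emph{Universality of flows.} The closest result is that of Koehler, Mehta
and Risteski \cite{kmr}: three affine coupling layers are universal in the
Wasserstein distance. Each of their layers contains arbitrary functions of $d/2$
variables, whereas a DIRT layer of bounded rank contains only univariate
functions. The flows of \cite{agr} converge in stronger divergences, using a
number of stages that grows with the accuracy.

\item \emph{Superpositions.} Our three-layer construction encodes a grid cell in
one real number and then applies a univariate lookup. This idea is due to
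Kolmogorov \cite{kolmogorov}, and versions of it are used in \cite{kmr,maiorov}.
Here it must be carried out with monotone triangular maps whose Jacobians are
squared TTs. The proof of Theorem~\ref{thm:past} borrows the use of irrational
windings as lookup tables \cite{yarotsky}, the spread vectors of Matou\v{s}ek and
R\"odl \cite{matousek} (see also \cite{flmt}), and the idea of secret sharing. The
lower bound counts sign patterns in the manner of Warren \cite{warren}.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Notation}

Unless stated otherwise, a density is a probability density on $[0,1]^d$. We write
$x_{<k}=(x_1,\ldots,x_{k-1})$, and similarly $x_{\le k}$ and $x_{>k}$. The
conditional density of the $k$-th coordinate is $p(\cdot\,|\,x_{<k})$, and any
version may be used where the marginal vanishes. The total variation distance is
$\TV(p,q)=\frac12\|p-q\|_1=1-\int\min(p,q)$. Replacing one conditional at a time
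gives
\begin{equation}\label{eq:telescope}
\|p-q\|_1\le\sum_{k=1}^d\E_{X\sim p}\,
\big\|p(\cdot\,|\,X_{<k})-q(\cdot\,|\,X_{<k})\big\|_1 .
\end{equation}
We write $|a|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and
$[M]=\{1,\ldots,M\}$.

\subsection{Composition of inverse Rosenblatt transports}

The Rosenblatt transport $F_p$ of a density $p$ has the components
$F_{p,k}(x)=\int_0^{x_k}p(t\,|\,x_{<k})\,dt$. It carries $p$ to the uniform
density. Its inverse $T_p$, defined through conditional quantiles, carries a
density $q$ to
\[
p\star q:=p\cdot(q\circ F_p).
\]
With $v=F_p(x)$, integrating out the coordinates from the last to the first shows
that
\begin{equation}\label{eq:cond}
(p\star q)(\cdot\,|\,x_{<k})=p(\cdot\,|\,x_{<k})\star q(\cdot\,|\,v_{<k})
\qquad\text{and}\qquad F_{p\star q}=F_q\circ F_p .
\end{equation}
Thus $\star$ is associative, the uniform density is its identity, and
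$T_{p_0}\circ\cdots\circ T_{p_L}$ carries the uniform density to
$p_0\star\cdots\star p_L$.

\begin{lemma}\label{lem:cont}
If $p_n\to p$ and $q_n\to q$ in $L^1$, then $p_n\star q_n\to p\star q$ in $L^1$.
\end{lemma}
\begin{proof}
Since $\|p\star q-p\star q'\|_1=\|q-q'\|_1$ for all densities, we may assume that
$q_n=q$ is continuous. Every subsequence has a further subsequence along which,
for each $k$ and almost every $x_{<k}$, the marginals of $p_n$ in $x_{\le k}$
converge in $L^1(dx_k)$. Along it, $F_{p_n}\to F_p$ almost everywhere on
$\{p>0\}$, and so
\[
\|p_n\star q-p\star q\|_1\le\|q\|_\infty\|p_n-p\|_1
+\int p\,|q\circ F_{p_n}-q\circ F_p|\to0 .\qedhere
\]
\end{proof}

\subsection{Squared tensor-train layers}

\begin{definition}
A \emph{layer of rank $r$} is a density
\[
p(x)=\gamma\,\lambda(x)+g(x)^2,\qquad g(x)=\mG_1(x_1)\cdots\mG_d(x_d),
\]
where $\gamma\ge0$, $\lambda$ is a product density, and the cores $\mG_k$ are
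square-integrable matrix-valued functions with at most $r$ rows and columns. We
call $\gamma\lambda$ the defensive term, and call the layer \emph{pure} if
$\gamma=0$. A \emph{DIRT of ranks $(r_0,\ldots,r_L)$} is a density
$p_0\star\cdots\star p_L$ in which $p_j$ is a layer of rank $r_j$.
\end{definition}

The pure layers of rank one are the product densities. If $q$ is one of them, then
$F_q$ acts coordinatewise, and
\begin{equation}\label{eq:absorb}
q\star(\gamma\lambda+g^2)=\gamma\,(q\star\lambda)+\big(\sqrt q\,(g\circ F_q)\big)^2
\end{equation}
is a layer with the same rank as $g$. For the same reason, the product domains,
weights and reference measures allowed in \cite{dirt} reduce to our setting
without a change of ranks.

\begin{remark}\label{rem:bases}
In \cite{dirt}, $\gamma$ is positive and the cores are expanded in polynomial,
Fourier or piecewise-linear bases. After normalisation, a layer depends
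continuously in $L^1$ on $\gamma$ and on its cores in $L^2$. By
Lemma~\ref{lem:cont}, our rank bounds for approximation in total variation
therefore hold for any of these bases, taken large enough, and with all
$\gamma>0$.
\end{remark}

The lower bounds use only the following property of a layer.

\begin{lemma}\label{lem:state}
Let $p$ be a layer of rank $r$ and let $1\le k<d$. The conditional density of
$x_{>k}$ given $x_{\le k}$ has the form $p_a$, where $a=a(x_{\le k})$ is a unit
row vector in $\R^{r+1}$ and
\begin{enumerate}
\item[(i)] for each event $C$ there is a matrix $0\preceq\mQ\preceq\mI$ with
$\int_Cp_a=a\mQ a^\top$ for all $a$;
\item[(ii)] $\|p_a-p_{a'}\|_1\le2|a-a'|$;
\item[(iii)] all the $p_a$ are bounded by one function with integral $r+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=\sum_{i=1}^rg_i(x_{\le k})\psi_i(x_{>k})$ with orthonormal $\psi_i$, and
$\lambda=\lambda'(x_{\le k})\lambda''(x_{>k})$. Let $a=(a_0,\ldots,a_r)$ be the
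normalisation of $(\sqrt{\gamma\lambda'},g_1,\ldots,g_r)$. Then
$p_a=|\Phi_a|^2$, where $\Phi_a=(a_0\sqrt{\lambda''},\sum_{i\ge1}a_i\psi_i)$. The
map $a\mapsto\Phi_a$ is a linear isometry into $L^2$, which gives (i) and (ii).
For (iii), note that $p_a\le\lambda''+\sum_i\psi_i^2$.
\end{proof}

\section{Transports with three layers}\label{sec:three}

We place the target in the box $W^d$, where $W=[\frac13,\frac23]$. By moving mass
between the two margins of $[0,1]$, a layer can shift the image of $W$ while its
conditional density on $W$ stays the same. The first layer uses such shifts to
send $W$ to disjoint intervals, one for each configuration of the conditioning
variables. The second applies the right conditional distribution function on each
interval and undoes the shift. The third rescales the result.

\subsection{Layers with prescribed shifts}

\begin{proposition}\label{prop:complete}
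Let $a_0\in\R^r$ be a unit row vector. Let $\mG_k:W\to\R^{r\times r}$ for $k<d$
and $\mG_d:W\to\R^{r\times1}$ be square-integrable, and let $\mE_k\succeq0$
satisfy
\[
\mE_k':=\mI-\mE_k-\int_W\mG_k\mG_k^\top\succeq0 .
\]
Then the cores extend to $[0,1]$ so that $p=(a_0\mG_1\cdots\mG_d)^2$ is a pure
layer of rank $r$, and
\begin{equation}\label{eq:window}
F_{p,k}(x)=a\mE_ka^\top+\int_{1/3}^{x_k}|a\mG_k(t)|^2\,dt
\qquad\text{for }x_k\in W,
\end{equation}
where the \emph{state} $a$ is the normalisation of
$a_0\mG_1(x_1)\cdots\mG_{k-1}(x_{k-1})$.
\end{proposition}
\begin{proof}
For $k<d$, set $\mG_k=(3\mE_k)^{1/2}$ on the left margin and
$\mG_k=(3\mE_k')^{1/2}$ on the right margin. For $k=d$, cut each margin into $r$
equal pieces, and let $\mG_d$ run through the columns of $(3r\mE_d)^{1/2}$ on the
left and of $(3r\mE_d')^{1/2}$ on the right. Then
$\int_0^{1/3}\mG_k\mG_k^\top=\mE_k$ and $\int_0^1\mG_k\mG_k^\top=\mI$. Hence the
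marginal of $p$ in $x_{\le k}$ is $|a_0\mG_1\cdots\mG_k|^2$, and
$p(x_k\,|\,x_{<k})=|a\mG_k(x_k)|^2$.
\end{proof}

\subsection{Exact representation of histograms}

Cut $W$ into $m\ge2$ equal cells, and let $c(t)\in\{0,\ldots,m-1\}$ be the index of
the cell containing $t$. A \emph{histogram} is a density supported on $W^d$ that is
positive and constant on each product of cells. It has \emph{in-degree $b$} if each
$f(\cdot\,|\,x_{<k})$ depends only on the coordinates in a set
$P_k\subseteq[k-1]$ with $|P_k|\le b$. Every histogram has in-degree $d-1$.

\begin{theorem}\label{thm:three}
Every histogram $f$ equals $p_0\star p_1\star p_2$ for pure layers whose cores are
step functions, with $p_0$ and $p_1$ bounded away from zero. The layers can be
chosen in either of the following ways.
\begin{enumerate}
\item[(i)] The ranks are $(2,2,1)$, and the $k$-th cores have $\mathcal O(m^k)$
pieces.
\item[(ii)] If $f$ has in-degree $b$, the ranks are $(2d,2d,1)$, and all cores
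have $\mathcal O(m^{b+1}+d)$ pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) take $P_k=[k-1]$, $b=d-1$ and $w=1$. In case (ii) take $w=d$. Set
\[
\kappa=\frac1{20d},\qquad\eta=\frac{\kappa\,m^{-b}}{6w}.
\]

\emph{The state.} For $P_k=\{j_1<j_2<\cdots\}$, encode the cells of these
coordinates in the angle
\[
\vartheta_k=\frac\pi4+\frac14\sum_im^{-i}c(x_{j_i})\in\Big[\frac\pi4,\frac\pi3\Big].
\]
View $\R^{2w}$ as a sum of $w$ planes, and let $a_0$ have the component
$w^{-1/2}(\cos\frac\pi4,\sin\frac\pi4)$ in each. In case (ii) the $k$-th plane
serves the $k$-th coordinate, and in case (i) the single plane serves all
coordinates. For $j<d$, let $\mO_j(c)$ rotate the plane serving $k$ through
$m^{-i}c/4$ whenever $j$ is the $i$-th element of $P_k$, and fix the other planes.
This is consistent in case (i), where $i=j$ for every $k>j$. The unit vector
\begin{equation}\label{eq:state}
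a=a_0\,\mO_1(c(x_1))\cdots\mO_{k-1}(c(x_{k-1}))
\end{equation}
has the component $w^{-1/2}(\cos\vartheta_k,\sin\vartheta_k)$ in the plane serving
$k$. Let $e_k'$ and $e_k$ be the first and second coordinate column vectors of that
plane, and put $\mO_d(c)=e_d'$. Define
\[
s_k=(ae_k)^2=\frac{\sin^2\vartheta_k}{w},\qquad
\beta_k=|a\mO_k(c)|^2=\begin{cases}1,&k<d,\\ w^{-1}\cos^2\vartheta_d,&k=d.\end{cases}
\]
Then $\frac1{4w}\le\beta_k\le1$, and $\beta_k$ is a non-increasing function of
$s_k$. Distinct cell configurations of the coordinates in $P_k$ give angles at
least $m^{-b}/4$ apart. Since $\sin2\vartheta\ge\sqrt3/2$ on
$[\frac\pi4,\frac\pi3]$, the corresponding values of $\kappa s_k$ differ by more
than $\eta$.

\emph{The first layer.} Apply Proposition~\ref{prop:complete} with
\[
\mG_k(t)=\sqrt{3\eta}\;\mO_k(c(t)),\qquad\mE_k=\tfrac13\mI+\kappa\,e_ke_k^\top .
\]
For $x\in W^d$ the state is \eqref{eq:state}, so $v=F_{p_0}(x)$ is given by
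\[
v_k=\tfrac13+\kappa s_k+\eta\beta_k(3x_k-1).
\]
For a fixed configuration, $v_k$ runs through an interval of length at most
$\eta$, which we call its \emph{slot}. The slots are disjoint and lie in the
interior of $W$. Thus $v_k$ alone determines both the configuration and $x_k$.

\emph{The second layer.} We may therefore define univariate functions on the slots by
\[
\Psi_k(v_k)=\frac{\kappa s_k+\eta F_{f,k}(x)}{\beta_k},\qquad
\tilde c_k(v_k)=c(x_k).
\]
On each slot, $\Psi_k$ is strictly increasing and has $m$ linear pieces. It also
increases strictly from each slot to the next, because $\kappa s_k$ grows by more
than $\eta$ and $\beta_k$ does not grow. Its values are positive and at most
$4(\kappa+w\eta)<\frac13$. Set $\Psi_k(\frac13)=0$ and $\Psi_k(\frac23)=\frac13$,
and extend $\Psi_k$ linearly and $\tilde c_k$ by zero across the gaps in $W$. Apply
Proposition~\ref{prop:complete} with
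\[
\mG_k(t)=\sqrt{\Psi_k'(t)}\;\mO_k(\tilde c_k(t)),\qquad
\mE_k=\tfrac13\mI-\kappa\,e_ke_k^\top .
\]
Its hypothesis holds since $\int_W\mG_k\mG_k^\top\preceq\frac13\mI$. At the point
$v=F_{p_0}(x)$, the state of this layer is again \eqref{eq:state}. Hence
\[
F_{p_1,k}(v)=\tfrac13-\kappa s_k+\beta_k\Psi_k(v_k)=\tfrac13+\eta F_{f,k}(x).
\]

\emph{The third layer.} Let $p_2$ be uniform on $[\frac13,\frac13+\eta]^d$. Then
$F_{p_2}\circ F_{p_1}\circ F_{p_0}=F_f$ on $W^d$. By \eqref{eq:cond}, the density
$p_0\star p_1\star p_2$ equals $f$ on $W^d$, and so almost everywhere, since $f$
has all its mass there. The bounds on the number of pieces follow because the
$k$-th coordinate has $m^{|P_k|}$ slots.

\emph{Positivity.} In both $p_0$ and $p_1$, each value of a core with $k<d$ is
either a positive multiple of some $\mO_k(c)$, or a positive diagonal matrix whose
entries have ratios in $[e^{-2\kappa},e^{2\kappa}]$. A matrix of the second kind
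changes the angle in each plane by at most $\kappa$. For every point of the cube,
the angles thus stay within $\frac14+d\kappa<\frac\pi4$ of $\frac\pi4$, and all
entries of the last state are positive. Each value of $\mG_d$ is a positive
multiple of a coordinate vector. So $p_0$ and $p_1$ are positive, and they take
finitely many values.
\end{proof}

\begin{remark}
In (i), the number of coefficients is $\mathcal O(m^d)$, the same order as for the
histogram itself. The complexity of a general target has moved from the ranks into
the univariate bases of the middle layer. In (ii), the number is
$\mathcal O(d^3(m^{b+1}+d))$. A Bayesian network on $W^d$ with in-degree $b$ and
positive, uniformly Lipschitz conditionals is within $\mathcal O(d/m)$ of such a
histogram, by \eqref{eq:telescope}. For fixed $b$ it therefore has a three-layer
approximation of size polynomial in $d/\epsilon$.
\end{remark}

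\subsection{Universality and sampling efficiency}

\begin{corollary}\label{cor:dominate}
In every dimension, pure DIRTs of ranks $(2,2,1)$ are dense in total variation.
Moreover, for every continuous density $f$ and every $\epsilon>0$ there is a DIRT
$\hat f$ of ranks $(2,2,1)$ with $f\le(1+\epsilon)\hat f$ on $[0,1]^d$.
\end{corollary}

\begin{proof}
Let $q_\delta$ be the product density whose factors spread mass $\frac13$
uniformly over each of $[0,\delta]$, $[\delta,1-\delta]$ and $[1-\delta,1]$. Let $h$
be a positive density that is constant on the $m^d$ equal cells of the cube. Its
affine copy $h_W$ on $W^d$ equals $p_0\star p_1\star p_2$ by
Theorem~\ref{thm:three}(i). By \eqref{eq:absorb}, $q_\delta\star p_0$ is a pure
layer of rank two. So $q_\delta\star h_W$, the affine copy of $h$ on
$[\delta,1-\delta]^d$, is a pure DIRT of ranks $(2,2,1)$. Such densities are dense
in total variation.

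Now let $f$ be continuous and let $\zeta\in(0,1)$. For large $m$ we can choose $h$
so that $f(x)\le(1+\zeta)h(x')$ whenever $\|x-x'\|_\infty\le1/m$: on each cell, add
$\zeta/2$ to the maximum of $f$ over that cell and its neighbours, and then
normalise. Give the last layer a defensive term, and set
\[
\hat f=(q_\delta\star p_0)\star p_1\star\big(\zeta+(1-\zeta)p_2\big)
=\zeta\,q_\delta\star p_0\star p_1+(1-\zeta)\,q_\delta\star h_W .
\]
On $[\delta,1-\delta]^d$ the second term is at least $\frac{1-\zeta}{1+\zeta}f$,
provided $\delta\le1/m$. Elsewhere $q_\delta\ge3^{-d}/\delta$, so the first term is
at least $\zeta\,3^{-d}\delta^{-1}\inf p_0\inf p_1$. This exceeds $\max f$ for small
$\delta$, because $p_0$ and $p_1$ do not depend on $\delta$. It remains to take
$\zeta$ with $\frac{1+\zeta}{1-\zeta}\le1+\epsilon$.
\end{proof}

\begin{remark}
The pointwise bound gives $\int f^2/\hat f\le1+\epsilon$. Importance sampling with
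$N$ draws from $\hat f$ thus has effective sample size at least $N/(1+\epsilon)$.
The independence sampler with proposal $\hat f$ is within
$(\epsilon/(1+\epsilon))^n$ of $f$ in total variation after $n$ steps
\cite{mengersen}.
\end{remark}

\section{Transports with two layers}\label{sec:two}

\subsection{A lower bound on the ranks}

Fix $d,N,K\ge2$. Let $z_j(x_1)\in\{0,\ldots,K-1\}$ be the $j$-th base-$K$ digit of
$x_1$. Given a partition of $[0,1]^{d-1}$ into $NK$ sets $C_{j,l}$ of equal volume,
with $j\in[N]$ and $0\le l<K$, define the \emph{lookup density}
\begin{equation}\label{eq:lookup}
f(x)=K\sum_{j=1}^N\mathbf 1\big[x_{>1}\in C_{j,z_j(x_1)}\big].
\end{equation}

\begin{proposition}\label{prop:count}
Let $\hat f$ be a density, and let $w(x_1)\in\R^{NK}$ list the conditional
probabilities of the sets $C_{j,l}$ under $\hat f$. Suppose that the vectors
$w(x_1)$ are covered by $\mathcal N$ sets of $\ell^1$-diameter at most $1/K$. If
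$\TV(f,\hat f)<1-4/\sqrt K$, then $\mathcal N\ge K^{-1}e^{2N/K^2}$.
\end{proposition}

\begin{proof}
Put $O(w,z)=\sum_j\min(w_{j,z_j},1/N)$. For uniform $x_1$, the digits are
independent and uniform. For a fixed probability vector $w$, the mean of $O(w,z)$
is therefore at most $1/K$, and Hoeffding's inequality gives
$\mathbb P[O(w,z)>2/K]\le e^{-2N/K^2}$. Since $O$ is $1$-Lipschitz in $w$ for the
$\ell^1$ norm, a union bound over one representative of each set gives
\[
\bar O:=\int_0^1O(w(x_1),z(x_1))\,dx_1\le3/K+\mathcal Ne^{-2N/K^2}.
\]
For $t\ge1$, the first marginal of $\hat f$ exceeds $t$ on a set of measure at most
$1/t$. Hence $\int\min(f,\hat f)\le1/t+t\bar O$. Optimising in $t$ gives
$4/\sqrt K<2\bar O^{1/2}$, and the claim follows.
\end{proof}

Let $f_{N,K}$ be the lookup density in which $C_{j,l}$ is the set where $x_2$ lies
in the $((j-1)K+l+1)$-th of $NK$ equal intervals. It depends only on $x_1$ and $x_2$,
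and is itself a layer of rank $NK$. For fixed $K$, a second layer saves at most a
logarithmic factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $p_0$ and $p_1$
are layers of rank $r$ and $\TV(f_{N,K},p_0\star p_1)<1-4/\sqrt K$, then
\[
r\ge\frac{c\,N}{K^2\log(NK)} .
\]
\end{theorem}

\begin{proof}
We use Warren's theorem \cite{warren} in the form given in \cite{goldberg}. If
$P\ge\nu$, then $P$ real polynomials of degree at most $\Delta$ in $\nu$ variables
take at most $(8e\Delta P/\nu)^\nu$ sign patterns in $\{-,0,+\}^P$.

By \eqref{eq:cond} and Lemma~\ref{lem:state}(i), the distribution function of $x_2$
given $x_1$ under $p_0\star p_1$ is
\[
H(y)=b\,\mQ_1\big(a\,\mQ_0(y)\,a^\top\big)\,b^\top .
\]
Here $a$ and $b$ are unit vectors in $\R^{r+1}$ that depend on $x_1$, whereas the
matrix functions $0\preceq\mQ_0,\mQ_1\preceq\mI$ do not. Put $n=NK$ and $D=6nK$. We
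may assume $r+1\le nD$, since otherwise there is nothing to prove.

Cover the unit sphere by $(1+8D)^{r+1}$ subsets of diameter at most $1/(2D)$. Fix
one of them and a point $b'$ in it. The function $\Gamma(v)=b'\mQ_1(v)b'^\top$ is a
continuous distribution function, and $|b\mQ_1(v)b^\top-\Gamma(v)|\le1/D$ for all $b$
in the subset. Choose $\tau_1,\ldots,\tau_D$ with $\Gamma(\tau_l)=l/D$. The signs of
the $nD$ quadratic polynomials
\[
a\mapsto a\,\mQ_0(i/n)\,a^\top-\tau_l,\qquad i\in[n],\ l\in[D],
\]
confine each $\Gamma(a\mQ_0(i/n)a^\top)$ to an interval of length $1/D$. They thus
confine each $H(i/n)$ to an interval of length $3/D$, and the vector of increments
of $H$ to a set of $\ell^1$-diameter $6n/D=1/K$. Proposition~\ref{prop:count}
applies with
\[
\mathcal N\le\big((1+8D)\,16e\,nD\big)^{r+1}\le(CN^3K^5)^{r+1}
\]
for an absolute constant $C$. Taking logarithms completes the proof.
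\end{proof}

\begin{corollary}\label{cor:profiles}
Let $d\ge2$. No list of two ranks is universal. For pure layers, the list
$(r_0,\ldots,r_L)$ is universal if and only if at least two of
$r_0,\ldots,r_{L-1}$ are greater than one.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower} with $K=64$ and $N$ large. If
two of the first $L$ ranks exceed one, apply Corollary~\ref{cor:dominate} to these
two positions and the last, and take all other layers uniform. Otherwise, use
\eqref{eq:absorb} repeatedly to merge each rank-one layer other than the last into
its successor. At most two layers remain, with ranks at most $\max_jr_j$.
\end{proof}

\subsection{Gaussian densities}

Correlated Gaussians are the example that motivates DIRT in \cite{dirt}. Their
conditionals differ only by shifts, so the lookup layer can be omitted.

\begin{theorem}\label{thm:gauss}
Let $f$ be a Gaussian density on $\R^d$ with covariance $\mC$, and suppose that all
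blocks $\mC[1{:}k,\,(k{+}1){:}d]$ have rank at most $s$, where $s\ge1$. For every
$\epsilon>0$ there is a DIRT $\hat f$ of ranks $(s+1,1)$ on a box with
$\TV(f,\hat f)\le\epsilon$. Its first layer has piecewise affine cores with
$\mathcal O(ds^2)$ coefficients, independently of $\epsilon$ and $\mC$. Its second
layer is a product of truncated normal densities.
\end{theorem}

\begin{proof}
After a coordinatewise affine change, $f$ has mean $(\frac12,\ldots,\frac12)$ and
$\int_{W^d}f>1-\epsilon$. Put $\xi_k=x_k-\frac12$ and
$\mu_k=\E[\xi_k\,|\,\xi_{<k}]$. Then $f(x)=\prod_k\rho_k(x_k-\mu_k)$, where the
$\rho_k$ are normal densities.

We use the standard state-space form of the conditional means. The vector
$\E[\xi_{>k}\,|\,\xi_{\le k}]$ lies in the range of an off-diagonal block of $\mC$,
so it has coordinates $h_k\in\R^s$, written as a row. It equals
$\E[\xi_{>k}\,|\,\xi_{<k}]$ plus a fixed vector times $\xi_k-\mu_k$. Hence
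\[
h_0=0,\qquad h_k=h_{k-1}\mA_k+\xi_kb_k,\qquad\mu_k=h_{k-1}c_k
\]
for some matrices $\mA_k$, rows $b_k$ and columns $c_k$. For small $\tau>0$, define
$p_0$ by Proposition~\ref{prop:complete} with $a_0=(1,0)$, $\mG_d=\tau a_0^\top$ and
\[
\mG_k(x_k)=\tau\begin{pmatrix}1&\tau\xi_kb_k\\0&\mA_k\end{pmatrix}\quad(k<d),\qquad
\mE_k=\frac12\begin{pmatrix}1&-\tau c_k^\top\\-\tau c_k&\mI\end{pmatrix}.
\]
The state before the $k$-th coordinate is proportional to $(1,\tau h_{k-1})$. By
\eqref{eq:window}, uniformly on $W^d$,
\[
p_0(x_k\,|\,x_{<k})=\tau^2+\mathcal O(\tau^4),\qquad
F_{p_0,k}(x)=\tfrac12+\tau^2\big(x_k-\tfrac13-\mu_k\big)+\mathcal O(\tau^4).
\]
Let $p_1$ be the product of the densities
$\tau^{-2}\rho_k\big(\frac13+\tau^{-2}(v_k-\frac12)\big)$, truncated to $[0,1]$ and
normalised. As $\tau\to0$, the normalising constants tend to one and
$p_0\star p_1\to f$ uniformly on $W^d$. Therefore
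$\limsup\TV(f,p_0\star p_1)\le1-\int_{W^d}f<\epsilon$.
\end{proof}

\subsection{Arbitrary dependence on the conditioning variables}

The target $f_{N,K}$ has $K^N$ different univariate conditional densities. We now
show that, in a fixed dimension, only a large supply of such densities can force
large ranks on two layers. The rule that selects one of them, given $x_{<k}$, may be
arbitrary.

\begin{theorem}\label{thm:past}
Let $\mathcal C$ be a set of densities on $[0,1]$ that is relatively compact in
$L^1$, and let $\epsilon>0$. There is an integer $M=M(\mathcal C,\epsilon)$ with the
following property. For every $d$, and every density $f$ on $[0,1]^d$ whose
conditionals $f(\cdot\,|\,x_{<k})$ all lie in $\mathcal C$, there is a DIRT $\hat f$
of ranks $(2M,M)$ with $\TV(f,\hat f)\le d\epsilon$.
\end{theorem}

In the construction, each layer holds a label that is nearly uniform, whichever
conditional density is required. Only the two labels together determine that
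density. The first lemma provides the univariate densities indexed by the labels.
It is a variant of the spread-vector argument of \cite{matousek}.

\begin{lemma}\label{lem:mask}
Let $\rho_1,\ldots,\rho_K$ be densities on $[0,1]$ and let $\epsilon>0$. There are
$M\ge2$, densities $A_1,\ldots,A_M$ and $B_1,\ldots,B_M$ on $[0,1]$ with each
$A_\alpha$ bounded away from zero, and permutations $\sigma_1,\ldots,\sigma_K$ of
$[M]$ such that
\[
\frac1M\sum_{\alpha=1}^M\big\|A_\alpha\star B_{\sigma_i(\alpha)}-\rho_i\big\|_1
\le\epsilon\qquad\text{for all }i\in[K].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mask}.
\end{proof}

The second lemma lets a small perturbation of the first layer impose any prescribed
permutation between the two labels. The conditioning variables enter this
perturbation only through one real coefficient.

\begin{lemma}\label{lem:share}
Let $(t_n)$ be a finite family in $[-1,1]$ that is linearly independent over
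$\mathbb Q$. Let $M\ge2$ and $\delta>0$, and cut $[0,1]$ into $\omega_0$ equal
\emph{coarse intervals}. There is a step function $\ell:[0,1]\to[M]$ with the
following properties.
\begin{enumerate}
\item[(i)] On each coarse interval, the distribution of $\ell$ is within $\delta$ of
uniform in total variation.
\item[(ii)] Let $\sigma(n,y)$ be any permutations of $[M]$ that are constant in $y$ on
coarse intervals. Then there is a continuous piecewise linear $h$ with
$h(0)=h(1)=0$ and $|h'|\le1$ such that, for $y$ outside a set of measure at most
$\delta$,
\[
h'(y)=0\qquad\text{and}\qquad
\ell\big(y+t_nh(y)\big)=\sigma(n,y)\big(\ell(y)\big)\quad\text{for all }n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:share}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:past}]
\emph{Discretisation.} Choose bounded densities $\rho_1,\ldots,\rho_K$ that form an
$\epsilon/2$-net of $\mathcal C$ in $L^1$. Apply Lemma~\ref{lem:mask} with
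$\epsilon/2$. This fixes $M$. Replace each conditional of $f$ by the nearest
$\rho_i$. Then approximate the resulting index functions, in Lebesgue measure, by
functions $i_k$ that are constant on a uniform grid of $[0,1]^{k-1}$ with $m$ cells
per axis. For large $m$, \eqref{eq:telescope} gives
\[
\|f-f'\|_1\le d\epsilon,\qquad\text{where}\quad f'(x)=\prod_k\rho_{i_k}(x_k).
\]
Let $c(t)\in\{0,\ldots,m-1\}$ now be the cell index on this grid. Then $i_k$ is a
function of the integer $n_k=\sum_{j<k}m^{j-1}c(x_j)$.

\emph{The perturbations.} Fix a small rational $\zeta>0$ and put
$t_n=\cos(2\zeta n)$ for $0\le n<m^{d-1}$. These are the values of the Chebyshev
polynomials at $\cos2\zeta$, which is transcendental by Lindemann's theorem. So they
are linearly independent over $\mathbb Q$. Take $\ell$ from Lemma~\ref{lem:share},
with $\omega_0$ large and $\delta=1/\omega_0$. For $k<d$ and $\alpha\in[M]$, let
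$h_{k,\alpha}$ be the function that the lemma provides for
\[
\sigma(n,y)=\sigma_i,\qquad
i=i_{k+1}\Big(n+m^{k-1}c\big(F_{A_\alpha}^{-1}(\bar y)\big)\Big).
\]
Here $\bar y$ is the midpoint of the coarse interval containing $y$. For
$n\ge m^{k-1}$ we take $\sigma(n,y)$ to be the identity.

\emph{The layers.} Let $\mO(\vartheta)$ rotate row vectors in the plane through
$\vartheta$. For $k<d$, with $y=F_{A_\alpha}(t)$, set
\[
\mG_{k,\alpha}(t)=\sqrt{A_\alpha(t)}
\begin{pmatrix}\sqrt{1+h_{k,\alpha}'(y)}&0\\0&\sqrt{1-h_{k,\alpha}'(y)}\end{pmatrix}
\mO\big(\zeta m^{k-1}c(t)\big).
\]
Set $\mG_{d,\alpha}=(\sqrt{A_\alpha},\chi_\alpha)^\top$, where $\chi_\alpha$ is a unit
vector of $L^2(0,1)$ orthogonal to $\sqrt{A_\alpha}$. In all cases
$\int_0^1\mG_{k,\alpha}\mG_{k,\alpha}^\top=\mI$. Choose $\alpha_1$ and
$\beta_1=\sigma_{i_1}(\alpha_1)$ with
$\|A_{\alpha_1}\star B_{\beta_1}-\rho_{i_1}\|_1\le\epsilon/2$. Define the remaining
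labels by
\[
y_k=F_{A_{\alpha_k}}(x_k),\qquad\alpha_{k+1}=\ell(y_k),\qquad\beta_{k+1}=\ell(v_k),
\]
and the two densities by
\[
p_0(x)=\big((1,0)\,\mG_{1,\alpha_1}(x_1)\cdots\mG_{d,\alpha_d}(x_d)\big)^2,\qquad
p_1(v)=\prod_kB_{\beta_k}(v_k).
\]
Since $\alpha_{k+1}$ is a function of $(\alpha_k,x_k)$, the density $p_0$ is a layer
of rank $2M$: its $k$-th core has the blocks
$\mathbf 1[\ell(F_{A_\alpha}(x_k))=\alpha']\,\mG_{k,\alpha}(x_k)$, indexed by
$(\alpha,\alpha')$. Likewise $p_1$ is a layer of rank $M$. If the normalised product
of the first $k-1$ factors in $p_0$ is $a=(\cos\vartheta,\sin\vartheta)$, then
$p_0(x_k\,|\,x_{<k})=|a\mG_{k,\alpha_k}(x_k)|^2$. For $k<d$ this gives
\begin{equation}\label{eq:wiggle}
v_k=F_{p_0,k}(x)=y_k+\cos(2\vartheta)\,h_{k,\alpha_k}(y_k).
\end{equation}

\emph{The error.} Let $x$ have density $f'$. Below, $o(1)$ refers to letting first
$\omega_0\to\infty$ and then $\zeta\to0$. Call step $k<d$ \emph{good} if $y_k$ avoids
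the exceptional set of $h_{k,\alpha_k}$, and its coarse interval contains no image of
a grid point under $F_{A_{\alpha_k}}$. Given $x_{<k}$, the density of $y_k$ is at most
$\max_{i,\alpha}\sup(\rho_i/A_\alpha)$. So all steps are good with probability
$1-o(1)$.

Suppose that all steps before $k$ are good. At each of them the diagonal factor is
the identity, so the angle before step $j$ is $\zeta n_j$ for all $j\le k$. By
\eqref{eq:wiggle} and Lemma~\ref{lem:share}(ii), $\beta_k=\sigma_{i_k}(\alpha_k)$.
Moreover, the $L^1$ distance from $p_0(\cdot\,|\,x_{<k})$ to $A_{\alpha_k}$ is at most
$\|h_{k,\alpha_k}'\|_1\le\delta$ if $k<d$, and at most $2\zeta m^{d-1}$ if $k=d$. By
\eqref{eq:cond} and Lemma~\ref{lem:cont}, applied to the finitely many pairs
$(A_\alpha,B_\beta)$,
\[
\big\|(p_0\star p_1)(\cdot\,|\,x_{<k})
-A_{\alpha_k}\star B_{\sigma_{i_k}(\alpha_k)}\big\|_1=o(1).
\]

For $k\ge2$, condition on $x_{<k-1}$ and on the cell of $x_{k-1}$. This fixes $i_k$.
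The variable $y_{k-1}$ then has one of finitely many densities, which do not depend on
$\omega_0$ or $\zeta$. Each is within $o(1)$ in $L^1$ of a density that is constant on
coarse intervals. By Lemma~\ref{lem:share}(i), the conditional law of $\alpha_k$ is
within $o(1)$ of uniform. Lemma~\ref{lem:mask}, or the choice of $\alpha_1$ if $k=1$,
now bounds each term in \eqref{eq:telescope} by $\epsilon/2+o(1)$. Hence
$\|f'-p_0\star p_1\|_1\le d\epsilon$ for suitable $\zeta$ and $\omega_0$, and
$\TV(f,p_0\star p_1)\le d\epsilon$.
\end{proof}

The general value of $M$ comes from Ramsey's theorem and is very large. For
translation families, Lemma~\ref{lem:mask} has a direct proof with a polynomial bound.

\begin{corollary}\label{cor:additive}
Let $\rho$ be a density of bounded variation on $\R$, supported in $[0,\frac12]$. Let
$f$ be the joint density of $X_k=\mu_k(X_{<k})+\xi_k$, $k\in[d]$, where the $\xi_k$ are
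independent with density $\rho$, and the $\mu_k$ are arbitrary measurable functions
with values in $[0,\frac12]$. For $0<\epsilon<1$, there is a two-layer DIRT within
$\epsilon$ of $f$ in total variation whose ranks are at most $C_\rho d^2/\epsilon^2$.
\end{corollary}

\begin{proof}
We follow the preceding proof with $\epsilon'=\epsilon/d$. The translates
$\rho_i=\rho(\cdot-i\Delta)$, with $\Delta=1/(2K)$ and $i\in[K]$, form an
$\epsilon'/2$-net of the conditionals for some $K=\mathcal O(1/\epsilon')$. Put
$M=\lceil8K/\epsilon'\rceil$ and
\[
S_\alpha(t)=\frac{t+\alpha\Delta}{1+(M+1)\Delta},\qquad\alpha\in[M].
\]
Let $F_{A_\alpha}$ agree with $S_\alpha$ on $[\delta,1-\delta]$ and be linear on the two
remaining intervals. Let $B_\beta$ be the density of $S_\beta(\xi_1)$, and let
$\sigma_i(\alpha)=\alpha+i$ modulo $M$. If $\alpha+i\le M$, then
$A_\alpha\star B_{\alpha+i}=\rho_i$ on $[\delta,1-\delta]$. The average in
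Lemma~\ref{lem:mask} is thus at most $2K/M+4\delta\|\rho\|_\infty$, which is at most
$\epsilon'/2$ for small $\delta$.
\end{proof}

\section{Examples}\label{sec:examples}

We compare the ranks needed to reach the total variation distance $\frac14$. The
results are collected in Table~\ref{tab}.

\subsection{Long-range pairs}

Write $x=(x',x'')$ for the two halves of $d=2s$ coordinates, and let $p$ be a single
layer of rank $r$. The density $f(x')\,p(x''|x')$ is within $2\TV(f,p)$ of $f$. By
Lemma~\ref{lem:state}(iii), every event $C$ satisfies
\begin{equation}\label{eq:onelayer}
\int_Cf\le2\TV(f,p)+(r+1)\sup_{x''}\int\mathbf 1_C(x',x'')\,f(x')\,dx' .
\end{equation}
Suppose that the pairs $(x_i,x_{s+i})$ are independent, and that each is Gaussian with
standard marginals and correlation $\frac12$. Take
$C=\{\langle x',x''\rangle>\sqrt s\,|x''|/4\}$. Its probability tends to one as
$s\to\infty$, and the supremum in \eqref{eq:onelayer} is at most $e^{-s/32}$. One
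layer therefore needs rank $\Omega(e^{s/32})$, while two layers need at most $s+1$.

The same argument applies to the histogram with $m=2$ and uniform marginals in which
the cells of each pair agree with probability $\frac34$, independently over the pairs.
Let $C$ be the event that at least $2s/3$ pairs agree. Then the supremum is at most
$e^{-s/18}$. This histogram has in-degree one, so Theorem~\ref{thm:three}(ii)
represents it exactly with $\mathcal O(d^4)$ coefficients.

\subsection{Lookup densities}

Fix $K=64$. For a single layer, Lemma~\ref{lem:state}(ii) allows
$\mathcal N=(1+8K)^{r+1}$ in Proposition~\ref{prop:count}. So one layer needs rank
$\Omega(N)$ for every density of the form \eqref{eq:lookup}.

In $f_{N,K}$, the indices $j$ and $l$ are both stored in $x_2$, and two layers still
need rank $\Omega(N/\log N)$. Now take $d=3$ and store them separately, letting
$C_{j,l}$ be the product of the $j$-th of $N$ equal intervals and the $(l+1)$-th of $K$
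equal intervals. This density is also a layer of rank $NK$. However, it has only $K+1$
different univariate conditionals, and they do not depend on $N$. By
Theorem~\ref{thm:past}, two layers approximate it with ranks independent of $N$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Target & One layer & Two layers & Three layers\\
\hline
$s$ Gaussian pairs & $e^{\Omega(s)}$ & at most $s+1$ & at most $2$\\
Lookup in three variables & $\Theta(N)$ & $\mathcal O(1)$ & at most $2$\\
Lookup in two variables & $\Theta(N)$ & $\Omega(N/\log N)$ & at most $2$\\
\hline
\end{tabular}
\caption{The largest rank needed to reach the total variation distance $1/4$.}
\label{tab}
\end{table}

\section{Conclusion}

Three is the smallest depth at which DIRT is universal with fixed ranks, and the ranks
$(2,2,1)$ then suffice in every dimension. Consequently, a lower bound on the ranks of
three or more layers must restrict the univariate bases or the bridging measures. It
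cannot follow from the target alone. For Gaussians and sparse Bayesian networks, two or
three layers also reduce the total size from exponential to polynomial.

Several questions remain open. We do not know the true growth of
$M(\mathcal C,\epsilon)$ in Theorem~\ref{thm:past}, or whether the logarithm in
Theorem~\ref{thm:lower} is needed. The first layers in Theorems~\ref{thm:three}
and~\ref{thm:gauss} give very little mass to the region where the target lives, so the
structure that matters there would be missed by an $L^2$ fit of moderate accuracy. It
would be interesting to know whether fitting the layers jointly can find
representations of comparable size.

\section{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

By approximation in $L^1$, we may assume that each $\rho_i$ is continuous and that
$|\log\rho_i|\le c$ for some constant $c$.

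\emph{Step 1: reduction to random densities.} It suffices to find, for each $\delta>0$,
random densities $A,B^1,\ldots,B^K$ such that
\begin{equation}\label{eq:random}
\E\|A\star B^i-\rho_i\|_1\le\delta\qquad\text{and}\qquad
\TV\big(\operatorname{law}B^i,\operatorname{law}B^1\big)\le\delta
\qquad\text{for all }i.
\end{equation}
Indeed, fix a dense sequence of positive continuous densities, and round $A$ and each
$B^i$ to the nearest of its first $\nu$ terms. Rounding does not increase the distances
between the laws. For large $\nu$, the expected errors are at most $2\delta$, by
Lemma~\ref{lem:cont} and dominated convergence. Changing each $B^i$ on an event of
probability at most $\delta$ makes their laws equal, and leaves errors of at most
$4\delta$.

The laws of the pairs $(A,B^i)$ are now $K$ non-negative matrices of total mass one,
with common row sums and common column sums. Such tuples form a rational polytope. At
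the cost of another $\delta$, we may assume that all entries are multiples of $1/M$ for
some $M\ge2$. List the values of $A$ and of $B^1$ with their multiplicities as
$A_1,\ldots,A_M$ and $B_1,\ldots,B_M$. Each of the $K$ matrices is then realised by a
permutation $\sigma_i$, and $\delta=\epsilon/5$ proves the lemma.

\emph{Step 2: random positions.} For all $n_0$ and $\zeta>0$, there are $D$ and a random
increasing sequence $s=(s_1,\ldots,s_{n_0})$ in $[D]$ such that any two subsequences
$s_I$ and $s_{I'}$ of equal length have laws within $\zeta$ of each other. To see this,
use the minimax theorem to write
\[
\min_{\operatorname{law}s}\sum_{|I|=|I'|}
\|\operatorname{law}s_I-\operatorname{law}s_{I'}\|_1
=\max_{|\varphi_{I,I'}|\le1}\ \min_s\sum_{|I|=|I'|}
\big(\varphi_{I,I'}(s_I)-\varphi_{I,I'}(s_{I'})\big).
\]
Given the functions $\varphi_{I,I'}$, colour each subset of $[D]$ of size at most $n_0$
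by the values that they take on it, rounded down to multiples of $4^{-n_0}\zeta$. The
number of colours is bounded in terms of $n_0$ and $\zeta$. For large $D$, Ramsey's
theorem, applied once for each size, gives a set $s$ of size $n_0$ whose subsets of
equal size have equal colour. For this $s$ the sum is at most $\zeta$.

\emph{Step 3: random weights.} Let $\Lambda>2c$ and $\eta>0$. Take a Poisson process on
$[0,1]\times(0,\infty)$ with intensity $\Lambda^{-1}u^{-2}\,dt\,du$. List its points with
$\eta e^{-\Lambda}\le u\le\eta$ as $(t_j,u_j)$, where $t_1<\cdots<t_n$. The process
$Z(t)=\sum_{t_j\le t}u_j$ has independent increments, mean $t$ and variance at most
$\eta/\Lambda$. So $\sup_t|Z(t)-t|\to0$ in probability as $\eta\to0$. Cut $[0,1]$ into
consecutive intervals $I_j$ of lengths $u_j/Z(1)$, and write $U_I$ for the uniform
density on an interval $I$. Since $\rho_i$ is continuous,
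\[
\sum_j\rho_i(t_j)\,u_j\,U_{I_j}\to\rho_i\qquad
\text{uniformly, in probability, as }\eta\to0 .
\]

Call $j$ \emph{$i$-regular} if its weight $\rho_i(t_j)u_j$ lies in
$[\eta e^{c-\Lambda},\eta e^{-c}]$. Every point of the Poisson process whose weight lies
in this range is among the $n$ listed points. The bijection
\[
(t,u)\mapsto\big(F_{\rho_i}(t),\,\rho_i(t)\,u\big)
\]
preserves the intensity and the order in $t$. Hence the law of the ordered sequence of
$i$-regular weights does not depend on $i$. Their sum has mean $1-2c/\Lambda$, while the
sum of all $n$ weights has mean one. Let $w^i_j$ be the $i$-regular weights divided by
their sum, and let $w^i_j=0$ for the other $j$. If $\Lambda$ is large and then $\eta$ is
small, the following holds with probability as close to one as we wish: for each $i$
there is an $i$-regular index, and $R^i=\sum_jw^i_jU_{I_j}$ is as close to $\rho_i$ in
$L^1$ as we wish.

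\emph{Step 4: assembly.} Choose $n_0$ with $\mathbb P[n>n_0]\le\zeta$, and take $s$ from
Step~2, independent of the Poisson process. Let $S_1,\ldots,S_D$ be the $D$ equal
subintervals of $[0,1]$, and put
\[
B^i=\sum_jw^i_j\,U_{S_{s_j}} .
\]
Let $F_A$ be an increasing piecewise linear bijection of $[0,1]$ that, for each $j$, maps
the central part of $I_j$ of relative length $1-\zeta$ affinely onto the corresponding
part of $S_{s_j}$. We take $A$ uniform if $n=0$ or $n>n_0$, and $B^i$ uniform if $n>n_0$
or no index is $i$-regular. Outside these events, $A\star B^i=R^i$ on the central parts,
and so $\|A\star B^i-R^i\|_1\le2\zeta$.

Finally, given the Poisson process with $n\le n_0$, replace the positions of the
$i$-regular weights by the initial segment of $s$ of the same length. By Step~2, this
changes the law of $B^i$ by at most $\zeta$. By Step~3, the law of $B^i$ is therefore
within $2\zeta$ of a law that does not depend on $i$. Taking $\zeta$ small gives
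\eqref{eq:random}.\qed

\subsection{Proof of Lemma~\ref{lem:share}}\label{app:share}

\emph{Step 1: permutations from bit flips.} Let $\tau_1,\tau_2,\ldots$ run periodically
through all transpositions of $[M]$. For $\theta\in\{0,1\}^J$ put
$g_j(\theta)=\tau_1^{\theta_1}\cdots\tau_j^{\theta_j}$. Given a permutation $\sigma$,
set $\Delta_0=\sigma$ and define recursively
\[
\theta_j'=\theta_j+\phi_j\bmod2,\qquad
\Delta_j=g_j(\theta')^{-1}\sigma\,g_j(\theta).
\]
Here $\phi_j=1$ if $\tau_j\Delta_{j-1}$ has more cycles than $\Delta_{j-1}$, and
$\phi_j=0$ otherwise. The flip $\phi_j$ depends only on $\sigma$ and $\theta_{<j}$, so
$\theta\mapsto\theta'$ is a bijection. Since
\[
\Delta_j=\tau_j^{\theta_j}\big(\tau_j^{\phi_j}\Delta_{j-1}\big)\tau_j^{\theta_j},
\]
the number of cycles never decreases. It increases during any period in which all
$\theta_j$ vanish, unless $\Delta$ is already the identity, because a transposition of
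two points of one cycle splits that cycle.

Choose $J$ so that a uniform $\theta$ contains $M$ such periods with probability at least
$1-\delta/2$. On this event, which does not depend on $\sigma$, we have
\begin{equation}\label{eq:couple}
g_J(\theta')=\sigma\,g_J(\theta).
\end{equation}
As $\theta'$ is also uniform, the law of $g_J(\theta)$ is within $\delta/2$ of each of its
left translates. Averaging over $\sigma$ shows that it is within $\delta/2$ of the uniform
law.

\emph{Step 2: bit flips from shifts.} Put $\zeta=\delta/(16J)$. By Kronecker's theorem, the
curve $z\mapsto(t_nz)_n$, $z\ge0$, is dense in the torus of vectors modulo $2$. By
compactness there is $\Lambda$ such that its part with $z\le\Lambda$ is $\zeta$-dense in the
maximum norm. Choose an even integer $Q$ with $2\Lambda/Q\le\zeta$ and
$2J^2\Lambda/Q\le\delta/4$. Set
\[
\omega_j=Q^j\omega_0,\qquad\theta_j(y)=\lfloor\omega_jy\rfloor\bmod2,\qquad
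\ell(y)=g_J(\theta(y))(1).
\]
On each coarse interval the bits $\theta_1,\ldots,\theta_J$ are independent and fair, which
proves (i).

Let $\phi_j(n,y)$ be the flip defined in Step~1 for $\sigma(n,y)$ and $\theta(y)$. It is
constant on the intervals of the grid $\omega_{j-1}^{-1}\mathbb Z$. For $j=1,\ldots,J$ in
turn, choose a function $H_j$, constant on these intervals and with values in
$[0,\Lambda/\omega_j]$, such that
\[
\omega_jt_n(H_1+\cdots+H_j)\quad\text{is within $\zeta$ of $\phi_j(n,\cdot)$ modulo $2$,
for all }n.
\]
This is possible by the choice of $\Lambda$. Put $H=\sum_jH_j$. Since
$\omega_j\sum_{i>j}H_i\le2\Lambda/Q\le\zeta$, we have
\[
\theta_j\big(y+t_nH(y)\big)=\theta_j(y)+\phi_j(n,y)\bmod2
\qquad\text{for all }j\text{ and }n,
\]
unless some $\omega_jy$ is within $2\zeta$ of an integer. These $y$ have measure at most
$4J\zeta=\delta/4$. By \eqref{eq:couple}, the identity
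$\ell(y+t_nH(y))=\sigma(n,y)(\ell(y))$ holds for all $n$ outside a set of measure
$3\delta/4$.

\emph{Step 3: removing the jumps.} Define
\[
h(y)=\sum_{j=1}^J\min\Big\{H_j(y),\ \frac1J\operatorname{dist}
\big(y,\omega_{j-1}^{-1}\mathbb Z\big)\Big\}.
\]
This function is continuous and piecewise linear, vanishes at $0$ and $1$, and satisfies
$|h'|\le1$. We have $h=H$ and $h'=0$ unless, for some $j$, the point $y$ is within
$J\Lambda/\omega_j$ of $\omega_{j-1}^{-1}\mathbb Z$. These $y$ have measure at most
$2J^2\Lambda/Q\le\delta/4$. This proves (ii).\qed

\end{document}
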